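# Short Proofs for Ultimate Pit Preprocessing and Production Cuts in Open Pit Mine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open pit production schedule decides when each cluster of blocks is mined and where each block is sent. Rivera Letelier et al. (2020), extending a result of Caccetta and Hill (2003), showed that when the side constraints have nonnegative data, every minimal optimal schedule stays inside the ultimate pit. We give a two-paragraph proof of this theorem. The discounted schedule is collapsed into one vector, which is compared once with an optimal pit. The argument uses no induction, duality, or total unimodularity. It needs only a nonnegative side-constraint matrix and nonincreasing, nonnegative discount factors, and it covers full integrality, partial integrality, and the linear relaxation together. For models with destination capacities and either integrality condition, we also derive the same authors' two families of production cuts from one elementary bound, under the coefficient conditions they impose or weaker ones.

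**Keywords:** open pit mining • production scheduling • maximum closure • preprocessing • cutting planes

## 1. Introduction

A long-term plan for an open pit mine must say what to dig, in which year, and what to do with the material. The deposit is divided into blocks, and the plan must respect slope requirements and equipment capacities while earning as much discounted value as possible. With millions of blocks and dozens of periods, the resulting mixed-integer programs have to be reduced and tightened before they can be solved.

The standard reduction starts from an easier question: which blocks would be mined if time and capacity played no role? The answer is the *ultimate pit* of Lerchs and Grossmann (1965). Blocks outside it are then discarded. Theorem 1 of Rivera Letelier et al. (2020) justifies this step for a general model with clusters, multiple destinations, and nonnegative side constraints. We take it to be the main theorem of their article.

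In this article, we give a short, self-contained proof of that theorem at full strength. Because the production cuts are the other principal theoretical contribution of their article, we also shorten the proofs of those results (their Theorems 7 and 8).

## 2. Formulating the Scheduling Problem

### 2.1. Definitions and Notation

We keep the notation of Rivera Letelier et al. (2020). There are finite sets of blocks $\mathcal B$, destinations $\mathcal D$, and periods $\mathcal T=\{1,\dots,T\}$. The blocks are partitioned into nonempty clusters. The set of clusters is $\mathcal C$, and $c(b)$ is the cluster of block $b$.

A strict partial order $\prec$ on $\mathcal C$ records precedence. We put $(c,c')\in\mathcal A$ when $c'$ is an immediate predecessor of $c$. Thus $c'\prec c$ exactly when a path in $\mathcal A$ leads from $c$ to $c'$. Let $rcl(c)=\{c\}\cup\{c':c\prec c'\}$.

Block $b$ has weight $q_b\ge0$, and $q(\cdot)$ denotes the total weight of a set of blocks or clusters. Sending $b$ to destination $d$ in period $t$ earns $\gamma_t\,p_{b,d}$, where $p_{b,d}$ may have either sign and

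$$\gamma_1\ge\gamma_2\ge\dots\ge\gamma_T\ge\gamma_{T+1}:=0 .$$

The original model is the case $\gamma_t=(1+r)^{-t}$, $t\in\mathcal T$, with $r>0$.

### 2.2. The Production Scheduling Problem (PCPSP-C)

Let $x_{c,t}$ be the fraction of cluster $c$ mined in period $t$, and let $y_{b,d,t}$ be the fraction of block $b$ sent to $d$ in that period. Write $w_{c,t}=\sum_{s\le t}x_{c,s}$. The formulation, which goes back to Bienstock and Zuckerberg (2009), is

$$
\begin{aligned}
\max\quad &\sum_{b\in\mathcal B}\sum_{d\in\mathcal D}\sum_{t\in\mathcal T}\gamma_t\,p_{b,d}\,y_{b,d,t} &&&&(1)\\
\text{s.t.}\quad &x_{c,t}=\sum_{d\in\mathcal D}y_{b,d,t} &&\forall c\in\mathcal C,\ b\in c,\ t\in\mathcal T, &&(2)\\
&w_{c,T}\le1 &&\forall c\in\mathcal C, &&(3)\\
&w_{c,t}\le w_{c',t} &&\forall (c,c')\in\mathcal A,\ t\in\mathcal T, &&(4)\\
&Gy\le g, &&&&(5)\\
&y\ge0. &&&&(6)
\end{aligned}
$$

Constraints (2) and (6) give $x\ge 0$. The model is completed by one of two conditions. *Full integrality* requires

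$$x_{c,t}\in\{0,1\}\qquad\forall c\in\mathcal C,\ t\in\mathcal T,\tag{7}$$

and *partial integrality* requires

$$w_{c,t}>0\ \Rightarrow\ w_{c',t}=1\qquad\forall (c,c')\in\mathcal A,\ t\in\mathcal T.\tag{8}$$

With neither condition, we have the LP relaxation. The *pit limit* of a solution is $\{c:w_{c,T}>0\}$. An optimal solution is *minimal* if no different optimal solution lies below it componentwise.

### 2.3. The Ultimate Pit Problem (U-PIT)

Value each cluster as though every block went to its best destination, so that $\bar p_c=\sum_{b\in c}\max_{d\in\mathcal D}p_{b,d}$. The problem U-PIT is

$$\max\Big\{\sum_{c\in\mathcal C}\bar p_cu_c\ :\ u\in[0,1]^{\mathcal C},\ \ u_c\le u_{c'}\ \ \forall(c,c')\in\mathcal A\Big\}.\tag{9}$$

The *pit limit* of a feasible $u$ is $\{c:u_c>0\}$.

## 3. Earlier Work and Contributions of This Article

The closest results are the following.

- Lerchs and Grossmann (1965) solve the ultimate pit problem, and Picard (1976) reduces it to a minimum cut problem.
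- Caccetta and Hill (2003) prove that ultimate pit preprocessing is correct for single-block clusters with one destination, full integrality, and upper capacity limits.
- Saleki et al. (2019) study the relationship between pits that maximize discounted and undiscounted value.
- Rivera Letelier et al. (2020) extend the containment theorem to PCPSP-C with $G,g\ge0$, deferring the proof to an e-companion. They also introduce the variable-right-hand-side (VRHS) and hourglass cuts.

The ingredients of our proof are familiar. Deleting the part of a schedule that lies outside the pit is the natural exchange argument, and we claim no credit for it. Passing to cumulative variables by summation by parts is routine in this area (see Muñoz et al. 2018). Comparing an optimum with its componentwise maximum with another feasible point is a standard lattice argument (Topkis 1978). A small perturbation similar to ours appears in Ben-Ameur and Maddaloni (2026, Proposition 2.1).

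The simplification lies in how these are combined. The classical argument, as we recall it, compares the pit reached in each period with the ultimate pit and then carries the discount through the resulting $T$ inequalities. We discount first. Periods, destinations, and fractional extraction are all absorbed into one vector, and a single comparison suffices. Scaling that vector down removes any need to know that U-PIT has a binary solution or a unique minimal one.

One limitation should be stated. We were unable to consult the e-companion or the full texts of Caccetta and Hill (2003) and Saleki et al. (2019). We therefore cannot certify, by direct comparison, that our proof of Theorem 1 is simpler than each of theirs.

For the production cuts, a direct comparison is possible. We keep the first case distinction of each published proof. A single bound then eliminates the $y$ variables. This removes the search for the first unfinished cluster, and its subcases, from the VRHS proof. It also removes the chain of rearrangements from the hourglass proof.

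## 4. Preprocessing

### 4.1. Containment in the Ultimate Pit

**Theorem 1.** *Consider PCPSP-C with $G\ge0$, under full integrality, partial integrality, or neither. Let $P$ be the pit limit of any optimal solution $u$ of U-PIT. Then,*

- *setting to zero all variables of clusters outside $P$, and of their blocks, turns any feasible solution into a feasible solution of at least the same value; and*
- *the pit limit of every minimal optimal solution is contained in $P$.*

Taking $u$ minimal and $\gamma_t=(1+r)^{-t}$ gives Theorem 1 of Rivera Letelier et al. (2020).

**Proof.** Let $(x,y)$ be feasible, and define

$$z_c=\sum_{t\in\mathcal T}\gamma_t\,x_{c,t}=\sum_{t\in\mathcal T}(\gamma_t-\gamma_{t+1})\,w_{c,t}\ \ge 0.\tag{10}$$

The coefficients $\gamma_t-\gamma_{t+1}$ are nonnegative, so (4) gives $z_c\le z_{c'}$ for all $(c,c')\in\mathcal A$. Such inequalities are preserved by positive scaling and by componentwise maxima. Hence, for small $\varepsilon>0$, the vector $\max(u,\varepsilon z)$ is feasible for U-PIT, equals $u$ on $P$, and equals $\varepsilon z$ outside $P$. Since $u$ is optimal, $\sum_{c\notin P}\bar p_cz_c\le0$. By (2) and (6), the amount that the schedule earns outside $P$ is therefore

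$$\sum_{c\notin P}\sum_{t\in\mathcal T}\gamma_t\sum_{b\in c}\sum_{d\in\mathcal D}p_{b,d}\,y_{b,d,t}\ \le\ \sum_{c\notin P}\sum_{t\in\mathcal T}\gamma_t\,\bar p_c\,x_{c,t}\ =\ \sum_{c\notin P}\bar p_cz_c\ \le\ 0 .$$

So zeroing the variables outside $P$ loses no value.

It also keeps the solution feasible. Conditions (2), (3), (6), and (7) concern one cluster at a time and hold at zero, while (5) survives because $G\ge0$. For (4) and (8), take an arc $(c,c')$. If $c\notin P$, both now hold trivially. If $c\in P$, then $u_{c'}\ge u_c>0$, so neither cluster has changed. Finally, the new solution lies below $(x,y)$. If $(x,y)$ is minimal optimal, the two must coincide, so $(x,y)$ mines nothing outside $P$. □

### 4.2. The Role of the Hypotheses

The proof does not use $g\ge0$. Neither remaining hypothesis can be dropped, as two examples show. Each has two single-block clusters and one destination.

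- *Signs in $G$.* Let $T=1$ and $\gamma_1=1$. Take unrelated blocks of values $2$ and $-1$, with the side constraint $y_1-y_2\le0$. The ultimate pit consists of the first block, but the only optimal schedule mines both.
- *Monotone discounting.* Let $T=2$ and $0\le\gamma_1<\gamma_2$, with no side constraints. Let a block of value $-1$ precede a block of value $1$. The empty pit is optimal for U-PIT, but mining one block per period earns $\gamma_2-\gamma_1>0$.

## 5. Cutting Planes

In this section, $G$ may have entries of either sign. We assume that (7) or (8) is imposed and that (5) includes the destination capacities

$$\sum_{b\in\mathcal B}q_b\,y_{b,d,s}\le U_s^d\qquad\forall d\in\mathcal D,\ s\in\mathcal T .$$

### 5.1. A Common Bound

Fix a destination $d$ and periods $t_1\le t$, and abbreviate

$$w_c=w_{c,t},\qquad Y_b=\sum_{s=t_1}^{t}y_{b,d,s},\qquad U=\sum_{s=t_1}^{t}U_s^d .$$

A feasible solution satisfies $0\le Y_b\le w_{c(b)}\le1$ and $\sum_bq_bY_b\le U$. Consequently, for any coefficients $0\le a_b\le q_b$,

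$$\sum_{b\in\mathcal B}a_bY_b\ \le\ \min\Big\{U,\ \sum_{b\in\mathcal B}a_bw_{c(b)}\Big\}.\tag{11}$$

To prove a cut with this left-hand side, it is enough to show that its right-hand side is at least one of the two terms in the minimum.

Full integrality, together with (3) and (4), implies (8). Following paths in $\mathcal A$, we obtain in both models

$$c'\prec c\quad\Longrightarrow\quad w_c=0\ \text{ or }\ w_{c'}=1.\tag{12}$$

In particular, $w_c\le w_{c'}$ whenever $c'\prec c$.

### 5.2. VRHS Cuts

Take a chain $c_1\prec\dots\prec c_n$ and numbers $\alpha_b\in[0,1]$ for $b\in c_n$. For $k<n$, let $\Delta_k=rcl(c_k)\setminus rcl(c_{k+1})$ and $\delta_k=q(\Delta_k)$. Let $\delta_n=U-\sum_{k<n}\delta_k$. The sets $\Delta_1,\dots,\Delta_{n-1},rcl(c_n)$ partition $rcl(c_1)$.

Set $a_b=\alpha_bq_b$ for $b\in c_n$, set $a_b=q_b$ for the other blocks with $c(b)\in rcl(c_1)$, and set $a_b=0$ elsewhere.

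**Theorem 2.** *The inequality*

$$\sum_{b\in\mathcal B}a_bY_b\le\sum_{k=1}^n\delta_kw_{c_k}\tag{13}$$

*is valid under full integrality. It is valid under partial integrality provided that $\sum_{b\in c_n}\alpha_bq_b\le\delta_n$.*

The case $t_1=t$ contains Theorem 7 of Rivera Letelier et al. (2020). Their further conditions $q(rcl(c_1)\setminus rcl(c_n))<U<q(rcl(c_1))$ are not needed.

**Proof.** If $w_{c_n}=1$, then every $w_{c_k}=1$, and the right-hand side of (13) equals $U$.

If $w_{c_n}<1$, we show that the right-hand side is at least $\sum_ba_bw_{c(b)}$. For $k<n$, the blocks of $\Delta_k$ contribute at most $\delta_kw_{c_k}$ to this sum. By (12), the strict successors of $c_n$ contribute nothing. The blocks of $c_n$ contribute $\big(\sum_{b\in c_n}\alpha_bq_b\big)w_{c_n}\le\delta_nw_{c_n}$. This last inequality holds by hypothesis under partial integrality, and because $w_{c_n}=0$ under full integrality.

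In both cases, (11) gives (13). □

### 5.3. Hourglass Cuts

Take a cluster $\bar c$ and a set $S$ of blocks whose clusters strictly precede $\bar c$. Let $R$ be the set of blocks whose clusters strictly succeed $\bar c$. The next statement is Theorem 8 of Rivera Letelier et al. (2020).

**Theorem 3.** *If $q(S)\ge U$, then under either integrality condition the following inequality is valid:*

$$\big(q(S)+q(\bar c)-U\big)w_{\bar c}+\sum_{b\in R}q_bY_b\ \le\ \sum_{b\in S\cup\bar c}q_b\big(w_{c(b)}-Y_b\big).\tag{14}$$

**Proof.** Let $a_b=q_b$ on $S\cup\bar c\cup R$ and $a_b=0$ elsewhere. Collecting the $Y$ terms on the left, (14) reads

$$\sum_{b\in\mathcal B}a_bY_b\ \le\ Uw_{\bar c}+\sum_{b\in S}q_b\big(w_{c(b)}-w_{\bar c}\big).$$

If $w_{\bar c}=0$, then $w_{c(b)}=0$ on $\bar c\cup R$, and the right-hand side equals $\sum_ba_bw_{c(b)}$. If $w_{\bar c}>0$, then (12) gives $w_{c(b)}=1$ on $S$, and the right-hand side equals $Uw_{\bar c}+q(S)(1-w_{\bar c})\ge U$. In both cases, (11) gives (14). □
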